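# On the Optimality of DYN-Trees: A Tight Bound for Online Array Decomposition by Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online problem OAD$(k,n)$.

> One after another, $n$ elements are inserted at arbitrary positions of an array. Each has a real loss for each of $m$ types. After every insertion, report the least loss of a decomposition of the array into at most $k$ blocks, each of a single type.

Birkendorf's DYN-tree does this in $O(m^3k^2n\log n)$ steps. We determine the complexity of the problem for *pure* dynamic programming, where losses are processed by minima and sums only, without branching on their values. For $m\ge2$, $k$ at least an absolute constant, and $n\ge50mk$, it is
$$\Theta\Big(m^3k^2\,n\,\log\Big(1+\frac{n}{m^2k}\Big)\Big).$$
The lower bound needs no hardness hypothesis. It holds for randomized pure algorithms and uniformly random insertion positions. In this model and range, recomputing from scratch is therefore optimal up to a constant factor for $n\le m^2k$, and so is the DYN-tree for $n\ge(m^2k)^{1+\varepsilon}$. For maintaining $k$ disjoint subarrays of maximum sum, the same model has complexity $\Theta(k^2n\log(n/k))$ when $k$ is large enough and $n\ge100k$.

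## 1 Introduction

The following task was posed by Birkendorf [4] as the online version of *Optimal Array Decomposition*.

> An array, initially empty, receives $n$ elements at arbitrary positions. After each insertion, find the least loss of a decomposition into at most $k$ blocks, where every block is given one of $m$ types.

In detail, let $T=\{0,\dots,m-1\}$ be the set of types. An element $a$ arrives with real losses $x_{a,t}$, $t\in T$. A *labeling* $\tau$ gives each element a type and has loss $\sum_a x_{a,\tau_a}$. A *switch* is a pair of neighbors with different types. A labeling is *feasible* if it has at most $k-1$ switches. We want the least loss of a feasible labeling.

For example, let the elements be sample points on the real line, kept in sorted order, and let the types be the possible predictions. Then we are tracking the empirical loss of the best hypothesis with $k$ constant pieces as the sample grows.

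The DYN-tree of [4], which extends a structure of Auer, Holte and Maass [2], spends $O(m^3k^2\log n)$ steps per insertion. Each factor looks as though it might be reduced, since a node stores only $O(m^2k)$ numbers, an insertion brings only $m$, and a single number is wanted. We show that for large $n$ all three factors are needed simultaneously by algorithms of this kind.

A *pure algorithm* maintains a straight-line program. Its *nodes* are the inputs $x_{a,t}$, real constants, and *gates*. A gate is the minimum or the sum of two earlier nodes. At each step the algorithm learns the insertion position, appends gates, and names an *output* node. This node must equal the current optimum for all real values of the inputs. The choice of gates may depend on $m,k,n$, the positions so far, and coin flips, but not on the values of the losses. The *cost* is the final number of gates. Planning and storage are free, and gates need not correspond to subarrays. The DYN-tree computes its losses by a pure algorithm.

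Put
$$\Phi(n)=m^3k^2\,n\,\log_2\Big(1+\frac{n}{m^2k}\Big).$$
We prove that the optimal cost is $\Theta(\Phi(n))$ whenever $m\ge2$, $k\ge k_0$ and $n\ge50mk$. Here $k_0$ and all hidden constants are absolute.[^1]

Lower bounds for a single program over $(\min,+)$ go back to Jerrum and Snir [8]; see Jukna [9] for a survey. We use their method of bounding the share of all solutions that one gate can serve. The idea that updates make stored values useless comes from Fredman's semigroup bounds for range queries [5]. Logarithmic bounds per operation are known for partial sums [7, 10], but they do not account for the factor $m^3k^2$. We know of no earlier lower bound for online OAD that grows with $k$. Our main step is a bound on the total number of places at which the gates of a program can be made useless by an insertion.

Outside the pure model, faster methods exist. The offline problem of $k$ maximum subarrays can be solved in linear time [3, 6]. Alman and Vassilevska Williams [1] recently gave a truly subquadratic algorithm for $(\min,+)$-convolution of polynomially bounded integers. A DYN-tree node is computed by $O(m^3)$ convolutions of length $k$. Hence our bound fails for unrestricted algorithms when $m$ is fixed and $n$ and the integer losses are polynomial in $k$. Our result shows that such a gain cannot come from any rearrangement of the recurrences.

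The results appear in this order.

In Section 2, we modify the DYN-tree so that its cost becomes $O(\Phi(n))$.

In Section 3, we show what the labelings served by one gate have in common, and we define the *width* of a gate.

In Section 4, we use random decompositions to bound the total width of any program from below.

In Section 5, we show that a random insertion destroys a gate with probability at least proportional to its width. This gives the lower bound.

In Section 6, we treat maximum subarrays and the learning of $k$ intervals.

[^1]: Some condition on $k$ is necessary, since $O(mn)$ gates suffice for $k=1$. We do not settle $k<k_0$ or $n<50mk$. The range $mk=o(n/\log n)$, for which [4] recommends DYN-trees, satisfies our condition on $n$.

## 2 Grouped DYN-Trees

For a nonempty subarray $B$ and $0\le j<k$, let $F_B(t,j,t')$ be the least loss of a labeling of $B$ with first type $t$, last type $t'$, and at most $j$ switches. A star in place of a type means the minimum over that argument. Entries for which no labeling exists are known in advance and are omitted. As in [4], $F_{BB'}(t,j,t')$ is the smaller of
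$$\min_{r,i}\{F_B(t,i,r)+F_{B'}(r,j-i,t')\}\quad\text{and}\quad\min_i\{F_B(t,i,*)+F_{B'}(*,j-1-i,t')\}.$$

The entries with a fixed $t\in T\cup\{*\}$ form a *row*. One row of $F_{BB'}$ costs $O(m^2k^2)$ gates and needs only the same row of $F_B$. The whole table costs $O(m^3k^2)$. Appending a single element $a$ costs only $O(mk)$ per row, because
$$F_{Ba}(t,j,t')=x_{a,t'}+\min\{F_B(t,j,t'),\,F_B(t,j-1,*)\}.$$

If $n\le m^2k$, we recompute row $*$ of the entire array after every insertion. The total cost is $O(mkn^2)=O(\Phi(n))$.

Otherwise let $R=\lceil n/(m^2k)\rceil$. We keep the array divided into *chunks*, and halve a chunk when it reaches $2mk$ elements. The table of a chunk can be computed from scratch with $O(m^3k^2)$ gates. Consecutive chunks form *groups*, and a group is halved when it reaches $2R$ chunks. Thus there are $O(m)$ groups. Each group has an AVL-tree whose leaves are its chunks and whose vertices hold the tables of their subarrays.

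An insertion recomputes at most two chunks and $O(\log 2R)$ tree vertices. We then obtain row $*$ of the entire array by passing through the $O(m)$ roots from left to right. All this costs $O(m^3k^2\log 2R)$. When a group is halved, we build two new trees with $O(Rm^3k^2)$ gates. This happens $O(m)$ times, and $mR=O(n)$. We have shown

**Theorem 1.** *Online OAD$(k,n)$ has a deterministic pure algorithm of cost $O(\Phi(n))$.*

## 3 The Width of a Gate

For the lower bound we replace every input $x_{a,0}$ by the constant $0$, which can only make the task easier. We identify a labeling $\tau$ with the 0-1 vector that selects the inputs $x_{a,\tau_a}$ with $\tau_a\ne0$.

A *derivation* of a node is a tree obtained by unfolding the program from that node, keeping one predecessor at each minimum and both at each sum. Its *term* is the vector that counts the inputs at its leaves. The value of a node is the minimum, over its derivations, of the sum of the leaves. The first lemma is standard [8, 9].

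**Lemma 2.** *The terms of an output are exactly the feasible labelings of its array.*

**Proof:** Let $P$ be the set of terms and $Q$ the set of feasible labelings. Multiply all inputs by $c$, divide the output by $c$, and let $c\to\infty$. The constants vanish, so $\min_{\alpha\in P}\langle\alpha,x\rangle=\min_{\alpha\in Q}\langle\alpha,x\rangle$ for all real $x$. Hence $P$ and $Q$ have the same convex hull. Since $Q$ consists of 0-1 vectors, it is both the set of vertices and the set of integer points of this hull. Thus $Q\subseteq P\subseteq Q$. ■

By a *derivation of $\tau$* we mean a derivation of the output with term $\tau$. The *domain* $D(g)$ of a node $g$ is the set of elements that have an input in some term of $g$.

**Lemma 3.** *Let $g$ occur in a derivation of $\tau$.*

1. *The inputs below $g$ in this derivation are exactly the inputs of $\tau$ that belong to elements of $D(g)$.*
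2. *If $g=u+v$, then $D(g)$ is the disjoint union of $D(u)$ and $D(v)$.*
3. *Let $g$ also occur in a derivation of $\tau'$, possibly for the output of another step. Then $\tau$ remains feasible when its types on $D(g)$ are replaced by those of $\tau'$.*

**Proof:** Write $\tau=\alpha+\beta$, where $\alpha$ is the term below $g$. For every term $\alpha'$ of $g$, the vector $\alpha'+\beta$ is a term of the output, hence a feasible labeling. In particular, it uses no element twice. So $\beta$ avoids $D(g)$, and no term of $u$ shares an element with a term of $v$. This proves 1 and 2. For 3, let $\alpha'$ be the term below $g$ in the derivation of $\tau'$. ■

Until the end of Section 4 we consider one output, for an array with elements $1,\dots,N$. *Gap* $i$ has the *ends* $i$ and $i+1$. A labeling *rests at gap $i$ with type $t$* if it gives both ends type $t$. Let $\xi(t)=t\bmod2$ and
$$\psi(\tau)=\sum_{i=1}^{N-1}(-1)^i\big(\xi(\tau_{i+1})-\xi(\tau_i)\big).$$
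Then $\psi(\tau)$ is at most the number of switches of $\tau$. Equality holds if and only if every switch at an even gap leads from an even to an odd type, and every switch at an odd gap leads from an odd to an even type. We call $\tau$ *tight* if both $\psi(\tau)$ and the number of switches equal $k-1$.

Let $\tau^D$ agree with $\tau$ on the set $D$ and be $0$ elsewhere. Since $\psi$ is linear in the numbers $\xi(\tau_i)$, we have $\psi(\tau)=\psi(\tau^D)+\psi(\tau^{\overline D})$.

Fix an arbitrary derivation for each tight labeling. Let $U(g)$ be the set of tight labelings whose fixed derivation contains $g$. A gap is *pinned* for $g$ if all members of $U(g)$ that rest there do so with the same type. Otherwise it is *loose*. We define
$$\operatorname{width}(g)=\text{the number of loose gaps with both ends in }D(g).$$

**Lemma 4.** *For every node $g$:*

1. *The number $\psi(\tau^{D(g)})$ is the same for all $\tau\in U(g)$.*
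2. *Every gap with exactly one end in $D(g)$ is pinned for $g$.*

**Proof:** Take $\tau,\tau'\in U(g)$ and exchange their types on $D(g)$. The two resulting labelings are feasible by Lemma 3, and their $\psi$-values add up to $2(k-1)$. So both are tight, which gives 1.

Suppose that $\tau$ and $\tau'$ rest with types $t\ne t'$ at a gap as in 2. At this gap, one of the new labelings switches from $t$ to $t'$ and the other from $t'$ to $t$. They cannot both be tight. ■

## 4 Random Decompositions

In this section $m\ge2$, $k$ is sufficiently large, and $N\ge24mk$. We construct a random labeling with three independent sources of randomness: the numbers of switches in different regions, their positions, and the types between them.

*Windows.* Put
$$K=\lfloor k/40\rfloor,\qquad M=13K,\qquad S=\lfloor k/2\rfloor-1-13K.$$
For an integer $w\ge16m$, a *window* consists of $L=Mw$ consecutive gaps in $(N/3,2N/3]$. We divide it into *cells* $1,\dots,M$ of $w$ gaps each. The cells form 13 consecutive *zones* of $K$ cells each. Let
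$$E=\{e\in\{2,\dots,K-1\}^{13}: e_1+\dots+e_{13}=S\}.$$
We have $S=7K+O(1)$. For large $K$, any twelve integers within $K/30$ of $S/13$ therefore extend to a member of $E$. Hence $|E|=\Omega(K^{12})$.

*Outcomes.* An *outcome* consists of the following independent uniform choices:

- a vector $e\in E$;
- types $t_0,\dots,t_M\in T$;
- for each cell $j$, a gap $y_j$ among its first $w-6$ gaps.

In zone $h$, the first $e_h$ cells have *load* $\lambda_j=4$ and the others have load $\lambda_j=2$. The $e_h$-th cell of the zone is *special*.

*Burst* $j$ consists of $\lambda_j+\xi(t_j)-\xi(t_{j-1})$ consecutive gaps, a number between 1 and 5. It starts at whichever of $y_j$ and $y_j+1$ has the parity of $t_{j-1}$. So it lies in $[y_j,y_j+5]$, and the gap after it still belongs to cell $j$. *Stretch* $j$ consists of the gaps between bursts $j$ and $j+1$. Stretch 0 begins at gap 2, and stretch $M$ ends at gap $N-1$. The bursts and stretches, together called *pieces*, partition the gaps $2,\dots,N-1$.

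The labeling of the outcome rests on stretch $j$ with type $t_j$. Elements in the interior of a burst get types 0 and 1 in such a way that the parity changes at each gap of the burst. The length of the burst has the right parity for this. Element 1 gets type $t_0$ if $k$ is even and type 1 if $k$ is odd.

An outcome is *good* if $t_0$ is even, $t_M$ is odd, and every special cell $j$ has $t_{j-1}$ even and $t_j$ odd. These conditions concern 28 distinct variables, so their probability is at least $3^{-28}$. The labeling of a good outcome has
$$2M+2S+1+(k\bmod2)=k-1$$
switches, all in the direction prescribed by their gaps. It is therefore tight.

*Charging.* The *key* of a zone is the first gap $z$ after the burst in its special cell. We also speak of its left end, the element $z$, as the key. In a good outcome the 13 keys have odd types, so each contributes exactly one input leaf to the fixed derivation.

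Take the lowest vertex of this derivation with at least seven key leaves below it. It is a sum gate $g=u+v$, and each child has between one and six key leaves. We *charge* the outcome to $g$. Only good outcomes are charged.

Give each element one of three *colors*, according to whether it lies in $D(u)$, in $D(v)$, or outside $D(g)$. By Lemma 3, all three colors occur among the keys, and at least seven keys lie in $D(g)$.

**Lemma 5.** *Fix a window of length $L$ and a gate $g$, and let $V=1+\operatorname{width}(g)$. The probability that the outcome is charged to $g$ is*
$$O\Big(\frac{\min\{1,V/L\}^2}{m^d\,k^2}\Big),$$
*where $d=3$ if $V\le N/4$, and $d=2$ otherwise.*

**Proof:** We may assume that some outcome is charged to $g=u+v$. Below, "charged" and "pinned" refer to $g$. Since $U(g)\subseteq U(u)\cap U(v)$, Lemma 4 shows that every gap whose ends have different colors is pinned. For a pinned gap $p$, let $\pi(p)$ be the type with which members of $U(g)$ rest there, chosen arbitrarily if none does.

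A cell is *marked* if it contains a pinned gap. Let $b-1$ be the number of marked cells. We shall lose a polynomial factor in $b$ in the first three steps and gain an exponential factor in the fourth.

The *pattern* of a charged outcome is the list of the colors of its keys. There are at most $3^{13}$ patterns, so it suffices to treat one. Choose zones $h_1,h_2,h_3$ whose keys lie in $D(u)$, in $D(v)$, and outside $D(g)$, respectively.

*Step 1. Once the other ten coordinates of $e$ are fixed, only $O(b^5)$ triples $(e_{h_1},e_{h_2},e_{h_3})$ occur in charged outcomes with this pattern.*

Divide the window into fewer than $2b$ *segments*: the single marked cells and the maximal sequences of unmarked cells. In an unmarked segment, all ends of gaps have the same color. There are at most $(2b)^3$ ways to choose the segments that contain the special cells of $h_1,h_2,h_3$. Fix one, and take two corresponding charged outcomes, with vectors $e,e'$ and labelings $\tau,\tau'$.

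We compare the sums $\psi(\tau^{D(u)})$ and $\psi(\tau'^{D(u)})$ gap by gap. A gap with no end in $D(u)$ contributes 0. A gap with both ends in $D(u)$ contributes 1 for a switch and 0 otherwise. A gap with exactly one end in $D(u)$ is pinned, and its contribution is determined by the parity of the type at that end. So the two contributions of a gap agree if both labelings rest there, and they never differ by more than 1. This has three consequences.

- Gaps outside the window cause no difference. This includes gap 1, where the parities of the types are the same in all good outcomes.
- A marked cell causes a difference of at most 10.
- An unmarked segment with cells $j,\dots,j'$ contributes 0 if it lies outside $D(u)$. Otherwise it contributes its total load plus $\xi(t_{j'})-\xi(t_{j-1})$.

The loads of the two outcomes differ only between their special cells in the zones $h_1,h_2,h_3$. If $e_h\ne e'_h$, the segment containing both special cells is unmarked, so it has the color of the key of zone $h$. Only for $h=h_1$ does it lie in $D(u)$. Lemma 4 now gives
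$$0=\psi(\tau^{D(u)})-\psi(\tau'^{D(u)})=2(e_{h_1}-e'_{h_1})+O(b).$$
The same argument for $v$ gives $|e_{h_2}-e'_{h_2}|=O(b)$. The sum $S$ then determines $e_{h_3}$. So each choice of segments allows $O(b^2)$ triples.

*Step 2. Let $Z$ be the set of all keys of charged outcomes that lie in $D(g)$. Then $|Z|\le V+6b$.*

A loose gap in $Z$ has both ends in $D(g)$ by Lemma 4. There are fewer than $V$ such gaps.

Suppose that two pinned gaps $z,z'\in Z$ lie in the same cell and $z'\ge z+6$. A charged outcome with key $z$ rests at $z$ and $z'$ with the same type, so $\pi(z)=\pi(z')$. A charged outcome with key $z'$ has its burst strictly between the two gaps. It rests at $z$ with an even type and at $z'$ with an odd type, a contradiction. So each marked cell contains at most six pinned gaps of $Z$.

*Step 3. There is a list of at most $(6b)^3$ certificates such that every charged outcome satisfies one of them. A certificate restricts $d$ distinct variables among the $t_j$ and $y_j$, each to a set of probability at most $1/m$.*

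Let $\Pi$ contain the first and last pinned gap of each marked cell, and the first and last pinned gap among $2,\dots,N-1$. Then $|\Pi|\le2b$.

Let $z<z'$ be keys of different colors in a charged outcome. Some gap $p\in[z,z')$ has ends of different colors and is therefore pinned. If $p$ is in the cell of $z$, replace it by the last pinned gap of that cell. Otherwise replace it by the first pinned gap of its own cell. Since $z$ and $z'$ lie in different cells, this shows that $\Pi$ meets $[z,z')$.

Every key is the first gap of a piece. Three keys of different colors thus give two gaps of $\Pi$ in different pieces.

Now let $V\le N/4$, and take keys $z<z'$, one in $D(u)$ and the other in $D(v)$. If all gaps $2,\dots,z-1$ were loose, Lemma 4 would put all elements $2,\dots,z$ into $D(g)$. Then $V\ge z-1>N/4$, which is false. In the same way, the gaps $z',\dots,N-1$ are not all loose. Hence $\Pi$ contains gaps
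$$p_1<z\le p_2<z'\le p_3,$$
and these lie in three different pieces.

In either case we have $d$ gaps of $\Pi$ in different pieces. If such a gap $p$ lies in stretch $j$, then $t_j=\pi(p)$, which has probability $1/m$. If it lies in burst $j$, then $y_j\in[p-5,p]$, which has probability at most $6/(w-6)\le1/(2m)$. Different pieces restrict different variables. Over all outcomes, a given gap can lie in at most three pieces. So at most $(6b)^d$ certificates arise.

*Step 4. Summation.*

Fix a certificate. At least seven keys lie in $D(g)$, and the certificate mentions at most three variables $y_j$. We can therefore choose two zones $h_4,h_5\notin\{h_1,h_2\}$ whose keys lie in $D(g)$ and none of whose variables $y_j$ is mentioned. They also differ from $h_3$.

Let $q_j$ be the probability that $[y_j+1,y_j+6]$ meets $Z$. By Step 2 and $L=13Kw$, every zone satisfies
$$\sum_{j\text{ in the zone}}q_j\le\min\Big\{K,\frac{6|Z|}{w-6}\Big\}=O\big(bK\min\{1,V/L\}\big).\tag{1}$$

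Condition on $e$, and let $j_4,j_5$ be the special cells of $h_4,h_5$. A charged outcome with our pattern and certificate meets all of the following conditions.

(i) The certificate holds. This has probability at most $m^{-d}$.

(ii) The interval $[y_j+1,y_j+6]$ meets $Z$ for $j=j_4$ and $j=j_5$. This has probability $q_{j_4}q_{j_5}$.

(iii) For each marked cell $j$, with first pinned gap $p$, one of three cases holds: $y_j\in[p-5,p]$; or $y_j>p$ and $t_{j-1}=\pi(p)$; or $y_j<p-5$ and $t_j=\pi(p)$. For one cell, this depends only on $t_{j-1},y_j,t_j$ and has probability at most $1/(2m)+1/m\le3/4$.

Conditions (i) and (ii) involve disjoint sets of variables, at most five in all. Discard the at most ten marked cells whose condition (iii) involves one of them. Among the remaining marked cells, keep at least $(b-11)/2$ that are pairwise nonadjacent. All retained conditions are independent, so their joint probability is
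$$O\big(m^{-d}\,q_{j_4}q_{j_5}\,(3/4)^{b/2}\big).$$

We sum this over the vectors $e$ that occur with our pattern and divide by $|E|=\Omega(K^{12})$. The coordinates $h_1,h_2,h_3$ contribute $O(b^5)$ by Step 1. Each of $h_4,h_5$ contributes the sum (1). The other eight coordinates contribute at most $K^8$. Summing over the certificates as well, we get
$$O\big(b^{10}(3/4)^{b/2}\cdot m^{-d}K^{-2}\min\{1,V/L\}^2\big).$$
The factor $b^{10}(3/4)^{b/2}$ is bounded by a constant, and $K=\Theta(k)$. ■

We now apply Lemma 5 to windows of many lengths and locations.

**Lemma 6.** *For every program and every choice of the fixed derivations,*
$$\sum_{\text{gates }g}\big(1+\operatorname{width}(g)\big)=\Omega(\Phi(N)).$$

**Proof:** First, a gate cannot be charged from three disjoint windows. The middle one would contain keys of different colors, and hence a pinned gap. A good outcome of the left window rests there with an odd type, and a good outcome of the right window rests there with an even type. They cannot both give members of $U(g)$.

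Put $L_0=16mM$ and $L^*=\max\{L_0,N/(2m)\}$. Then $L_0=\Theta(mk)$, $L_0\le6mk$, and $L^*\le N/4$. We use the lengths $L=L_0,2L_0,4L_0,\dots$ that do not exceed $L^*$. Let $J$ be their number. For each length, choose at least $N/(8L)$ disjoint windows.

Let each window pay to each gate $L$ times the probability of charging it. Outcomes are good with constant probability, so the total payment is $\Omega(NJ)$.

A gate is paid by at most two windows of each length. Write $V=1+\operatorname{width}(g)$. If $V\le N/4$, we use
$$\sum_L L\min\{1,V/L\}^2=\sum_{L\le V}L+\sum_{L>V}\frac{V^2}{L}\le4V.$$
By Lemma 5, the gate then receives $O(V/(m^3k^2))$. If $V>N/4$, it receives $O(L^*/(m^2k^2))$. Since $L^*/N\ge1/(2m)$, both amounts are $O(VL^*/(Nm^2k^2))$. Therefore
$$\sum_g\big(1+\operatorname{width}(g)\big)=\Omega\Big(\frac{m^2k^2N^2J}{L^*}\Big).$$

If $L^*=N/(2m)$, then $J=\Omega(\log(1+N/(m^2k)))$, and the claim follows. If $L^*=L_0$, the right-hand side is $\Omega(mkN^2)$. This is $\Omega(\Phi(N))$ because $\log(1+x)=O(x)$. ■

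## 5 The On-Line Lower Bound

Let $n\ge50mk$, and run a pure algorithm on independent, uniformly random insertion positions. Call the first $N=\lfloor n/2\rfloor$ elements to arrive *old*, and number them $1,\dots,N$ in array order. All later elements are *new*.

Consider a step $s\ge N$. A tight labeling $\tau$ of the old elements extends to a feasible labeling $\tau^{(s)}$ of the current array. Each new element copies the type of the nearest old element on its left, or of old element 1 if there is none. Choose a derivation of $\tau^{(s)}$ by a rule that depends only on the program built so far.

If the inputs of all new elements are replaced by 0, the output of step $s$ computes the optimum for the old elements. Indeed, feasible labelings can be both restricted and extended. Under this replacement, the chosen derivation of $\tau^{(s)}$ becomes a derivation of $\tau$, and every domain is intersected with the set of old elements.

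Sections 3 and 4 thus apply at every step $s\ge N$. Denote the resulting sets and widths by $U_s(g)$ and $\operatorname{width}_s(g)$. In what follows, $D(g)$ is the full domain, including new elements.

We say that step $s+1$ *destroys* a gate $g$ if it inserts an element between old elements $i,i+1\in D(g)$, and gap $i$ is loose for $g$ at step $s$.

**Lemma 7.** *If step $s+1$ destroys $g$, then $U_{s'}(g)=\emptyset$ for all $s'>s$. In particular, no gate is destroyed twice.*

**Proof:** Let $a$ be the inserted element. The gate $g$ existed before $a$ arrived, so $a\notin D(g)$. Suppose that $\rho\in U_{s'}(g)$. Since gap $i$ was loose, some $\tau\in U_s(g)$ rests there with a type $t$ different from the type of $a$ in $\rho^{(s')}$.

Exchange the types of $\rho^{(s')}$ and $\tau^{(s)}$ on $D(g)$. By Lemma 3, this gives a feasible labeling $\sigma'$ for step $s'$ and a feasible labeling $\sigma$ for step $s$. On the old elements, their $\psi$-values add up to $\psi(\rho)+\psi(\tau)=2k-2$.

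In $\sigma'$, the old elements $i$ and $i+1$ have type $t$, while $a$ lies between them and has another type. So the restriction of $\sigma'$ to the old elements has at most $k-3$ switches. The restriction of $\sigma$ has at most $k-1$. The two $\psi$-values therefore add up to at most $2k-4$, a contradiction.

A gate with $U_{s'}(g)=\emptyset$ has no loose gap at step $s'$, so it cannot be destroyed again. ■

Let $G$ be the final number of gates. We may assume that $\mathbf E[G]$ is finite. Condition on everything up to step $s$, where $N\le s<n$. The next position is uniform among $s+1\le n$ places, and at least one place lies between any two consecutive old elements. So each existing gate $g$ is destroyed with probability at least $\operatorname{width}_s(g)/n$.

By Lemma 6, there is an absolute constant $c>0$ such that $\sum_g\operatorname{width}_s(g)\ge c\,\Phi(N)-G$. By Lemma 7, the total number of destructions is at most $G$. Hence
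$$\mathbf E[G]\;\ge\;\frac1n\sum_{s=N}^{n-1}\mathbf E\Big[\sum_g\operatorname{width}_s(g)\Big]\;\ge\;\frac c2\,\Phi(N)-\mathbf E[G].$$
Since $\Phi(N)=\Omega(\Phi(n))$, we arrive at the main result.

**Theorem 8.** *There is an absolute constant $k_0$ such that the following holds for all $m\ge2$, $k\ge k_0$ and $n\ge50mk$. On independent uniformly random insertion positions, every pure algorithm for online OAD$(k,n)$, deterministic or randomized, has expected cost*
$$\Omega\Big(m^3k^2\,n\,\log\Big(1+\frac n{m^2k}\Big)\Big).$$
*This matches Theorem 1 up to a constant factor.*

If in addition $n\ge(m^2k)^{1+\varepsilon}$ for a fixed $\varepsilon>0$, the logarithm is $\Theta(\log n)$. The bound $O(m^3k^2n\log n)$ of [4, Theorem 10] is then optimal among pure algorithms.

## 6 Consequences for Subarrays and Agnostic Learning

The online problem SUB$(k,n)$ reads as follows.

> Real numbers are inserted into an array. After each of the $n$ insertions, report the largest total sum of at most $k$ disjoint subarrays.

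Pure algorithms now use maxima and sums. After a change of sign, this is the setting of Section 3 with $m=2$, except that a labeling is feasible if it has at most $k$ blocks *of type 1*.

For the upper bound, add a first and a last element that admit only type 0, and apply Section 2 with $2k+1$ blocks.

For the lower bound, use Sections 3 to 5 with $2k$ blocks, and require in addition that a tight labeling begins with type 0 and ends with type 1. Good outcomes meet this requirement, because $2k$ is even. The extensions in Section 5 also begin with 0 and end with 1, and so do all labelings produced by the exchanges in Lemmas 4 and 7. Such a labeling has at most $k$ blocks of type 1 if and only if it has at most $2k-1$ switches. Lemmas 2 and 3 hold for any set of feasible labelings, and feasibility is still preserved by restriction and extension. The proofs use no other property of feasibility, so we get

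**Corollary 9.** *For $k\ge k_0$ and $n\ge100k$, the optimal cost of a pure algorithm for online SUB$(k,n)$ is $\Theta(k^2n\log(n/k))$. The lower bound holds in expectation for uniformly random insertion positions.*

Finally, we turn to learning $k$ intervals with minimum disagreement. As observed in [4], this is SUB$(k,n)$ on the sample labels $\pm1$, listed in the order of the sample points. The program now has to be correct only on inputs $\pm1$. This does not help if $0$ is its only constant, as the following argument shows.

Let $\alpha$ be a term of an output, with support $A$. Give label $+1$ to the elements of $A$ and label $-1$ to all others. The optimum for this input is at least $\sum_a\alpha_a$ and at most $|A|$. So $\alpha$ is a 0-1 vector and the optimum is $|A|$, which forces $A$ to be feasible. Conversely, if $A$ is feasible, the same input has optimum $|A|$, and the only 0-1 term attaining this value is the one with support $A$. The terms are thus exactly the feasible labelings, and the program is correct on all real inputs.

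For points drawn independently from a continuous distribution, the insertion positions are independent and uniform. Corollary 9 therefore yields

**Corollary 10.** *Let $k\ge k_0$ and $n\ge100k$, and let $n$ points be drawn independently from a continuous distribution on the line. Suppose that a pure algorithm sees only their order, uses no constant other than $0$, and maintains the largest label sum covered by at most $k$ intervals, for all labels in $\{-1,+1\}$. Then its expected cost is $\Omega(k^2n\log(n/k))$, and this order is attained.*

## References

1. Josh Alman, Virginia Vassilevska Williams. *Truly Subquadratic 3SUM and Truly Subcubic APSP via Triangles in Sparse Lopsided Graphs.* arXiv:2610.06783, 2026.
2. Peter Auer, Robert C. Holte, Wolfgang Maass. *Theory and Applications of Agnostic PAC-Learning with Small Decision Trees.* Proceedings of the 12th International Conference on Machine Learning, 1995.
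3. Fredrik Bengtsson, Jingsen Chen. *Computing Maximum-Scoring Segments Optimally.* Research report, Luleå University of Technology, 2007.
4. Andreas Birkendorf. *On Fast and Simple Algorithms for Finding Maximal Subarrays and Applications in Learning Theory.* Proceedings of the 3rd European Conference on Computational Learning Theory, 1997.
5. Michael L. Fredman. *A Lower Bound on the Complexity of Orthogonal Range Queries.* Journal of the ACM, 28, 1981, p. 696–705.
6. Paweł Gawrychowski, Patrick K. Nicholson. *Encodings of Range Maximum-Sum Segment Queries and Applications.* arXiv:1410.2847, 2014.
7. Haripriyan Hampapuram, Michael L. Fredman. *Optimal Biweighted Binary Trees and the Complexity of Maintaining Partial Sums.* SIAM Journal on Computing, 28, 1998, p. 1–9.
8. Mark Jerrum, Marc Snir. *Some Exact Complexity Results for Straight-Line Computations over Semirings.* Journal of the ACM, 29, 1982, p. 874–897.
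9. Stasys Jukna. *Lower Bounds for Tropical Circuits and Dynamic Programs.* Theory of Computing Systems, 57, 2015, p. 160–194.
10. Mihai Pătraşcu, Erik D. Demaine. *Logarithmic Lower Bounds in the Cell-Probe Model.* SIAM Journal on Computing, 35, 2006, p. 932–963.
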